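# A short proof of the gradient bounds for UnICORNN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Rusch and Mishra (2021) bounds the loss gradient of UnICORNN, a deep recurrent network of undamped oscillators, for sufficiently small time steps. Its proof combines an energy estimate with an expansion into products of block Jacobians. We prove the theorem without either tool, with the same constants, for every depth and every trainable parameter. Once the velocities are eliminated, the hidden states and their derivatives obey the same second-difference inequality, which can be solved in one line. The proof gives an explicit threshold for the time step, and exactly solvable examples show that this threshold is optimal up to constants and a logarithm. The same method gives the accompanying formula for long-term gradient contributions.

## 1. Introduction

Recurrent neural networks (RNNs) are trained by differentiating a long composition of maps. The derivative may grow or decay exponentially with the length of the input, which is known as the *exploding and vanishing gradient problem* (Pascanu et al., 2013).

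Remedies include gating (Hochreiter and Schmidhuber, 1997), unitary recurrent matrices (Arjovsky et al., 2016), and recurrences obtained by discretizing oscillators. UnICORNN (Rusch and Mishra, 2021, henceforth [RM]) is of the last kind. Its main guarantee, Proposition 3.1 of [RM], is an explicit upper bound on every partial derivative of the loss for sufficiently small time steps. A companion result, Proposition 3.2, describes the contribution of an early step to a late error.

The published argument follows backpropagation through time. It takes several pages and does not specify how small the time step must be. Our aim is *a short proof of the same bound that also determines the time steps for which it holds.*

The starting point is that the loss involves only the positions of the oscillators, and these satisfy a closed second-order recurrence. Summing the recurrence twice shows that, over a short time $T$, a forcing of size $f$ produces a response of size at most $2T^2f$. We apply this fact to the hidden states, and then to their derivatives, one layer at a time. The complete proof consists of identities (2) and (3) below and Appendices A.1 and A.2. It uses no result of [RM].

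## 2. The RNN in two-step form

Let $h=\Delta t\in(0,1)$ be the time step, $t_n=nh$ and $T=Nh$. For layers $1\le \ell\le L$ and steps $1\le n\le N$, UnICORNN is the recurrence

$$
\begin{aligned}
y^\ell_n&=y^\ell_{n-1}+h\,s^\ell\odot z^\ell_n,\\
z^\ell_n&=z^\ell_{n-1}-h\,s^\ell\odot\big[\sigma(A^\ell_{n-1})+\alpha y^\ell_{n-1}\big],\\
A^\ell_{n-1}&=w^\ell\odot y^\ell_{n-1}+V^\ell y^{\ell-1}_n+b^\ell .
\end{aligned}\tag{1}
$$

Here $y^\ell_n,z^\ell_n\in\mathbb R^m$ start from $y^\ell_0=z^\ell_0=0$, the input is $y^0_n=u_n\in\mathbb R^d$, and $\alpha\ge0$. The symbol $\odot$ is the componentwise product, $\sigma=\tanh$, and $s^\ell=\hat\sigma(c^\ell)$ with $\hat\sigma(x)=\frac12+\frac12\tanh(x/2)$. The trainable parameters are the entries of $w^\ell,V^\ell,b^\ell,c^\ell$. A second superscript denotes a component.

Throughout, $\|\cdot\|$ is the maximum norm of a vector or the induced norm of a matrix. We will use $|\sigma|,|\sigma'|,|\hat\sigma|\le1$ and $|\hat\sigma'|\le\frac14$.

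For a sequence with $x_{-1}=x_0=0$, write

$$Dx_n=\frac{x_n-2x_{n-1}+x_{n-2}}{h^2}.$$

Put $y^\ell_{-1}=0$, so that the first line of (1) also holds for $n=0$. Subtracting two consecutive instances of that line eliminates the velocity:

$$
Dy^\ell_n=-(s^\ell)^2\odot\big[\sigma(A^\ell_{n-1})+\alpha y^\ell_{n-1}\big].\tag{2}
$$

The operator $D$ is inverted by summing twice:

$$
x_n=h^2\sum_{j=1}^n(n-j+1)\,Dx_j,\qquad\text{where}\quad h^2\sum_{j=1}^n(n-j+1)\le t_n^2.\tag{3}
$$

### 2.1 Motivation and background

Equation (2) is the classical two-step form of the Störmer–Verlet scheme (Hairer et al., 2003). Equation (3) says that a particle starting at rest, with acceleration at most $f$, travels at most $ft^2$ in time $t$. Over a short time, the part of the acceleration that depends on the position can be absorbed into the left-hand side. This is the familiar device from Picard's local existence theorem.

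### 2.2 Comparison with related work

The only earlier proof we know is in Appendices C.1–C.2 of [RM]. It follows the scheme developed for coRNN (Rusch and Mishra, 2020). It first derives a discrete energy inequality for $(y,z)$. It then expands the gradient over steps and layers, computes two families of $2m\times2m$ Jacobians, and estimates their products. None of these steps is needed here.

Two features of that proof bear on the meaning of the theorem. First, it uses smallness of $h$ to assert

$$
(1+\gamma h)^j\le1+2\gamma jh\qquad(j\le N-1),\tag{4}
$$

with $\gamma$ defined below. This forces $h=O(1/(\gamma N))$, so "sufficiently small" already depends on $N$ and on the weights in [RM].

Second, it estimates the input by the hidden-state bound $F$. For parameters below the top layer, it also keeps only one path through the grid of steps and layers, and it bounds an inner product by two maximum norms, which omits a factor $m$. Our proof accounts for arbitrary inputs and for all layers. For top-layer parameters and inputs bounded by $F$, where these issues do not arise, Appendix A.5 shows that our argument covers every step allowed by (4) once $N\ge8$.

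Propagating derivatives forward in time goes back to Williams and Zipser (1989). Ribeiro et al. (2020) used it to bound Lipschitz constants of RNN losses. Continuous-time sensitivity equations for oscillator networks appear in Rusch et al. (2019), in Rusch and Mishra (2020), and in [RM] itself, where they serve as motivation. Huang et al. (2026) use Grönwall estimates for continuous-time neural oscillators. Our tools are therefore standard. The contribution is their application to (2), and the resulting nearly sharp threshold.

## 3. Rigorous analysis of the gradients

Given targets $\bar y_n$, the loss is

$$
\mathcal E=\frac1N\sum_{n=1}^N\mathcal E_n,\qquad \mathcal E_n=\tfrac12\|y^L_n-\bar y_n\|_2^2 .
$$

For $\alpha>0$, the constants of [RM] are

$$
\begin{gathered}
\bar Y=\max_n\|\bar y_n\|,\qquad \bar V=\prod_{\ell=1}^L\max\{1,\|V^\ell\|\},\qquad \beta=\max\{1+2\alpha,4\alpha^2\},\\
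\gamma=K+\tfrac12K^2\quad\text{with}\quad K=\max\{2,\|w^L\|+\alpha\},\\
F=\sqrt{\tfrac2\alpha(1+2\beta T)},\qquad \boldsymbol\Delta=2+\sqrt{2(1+2\beta T)}+(2+\alpha)F .
\end{gathered}
$$

In addition, let $U\ge1$ be a bound on all $\|u_n\|$, and set

$$
\kappa=\max\Big\{1,\ \alpha+\max_\ell\|w^\ell\|\Big\},\qquad \varepsilon=2T^2,\qquad m_q=\begin{cases}1,&q=L,\\ m,&q<L.\end{cases}
$$

**On exploding gradients.** The main result is Proposition 3.1 of [RM], with its smallness condition made explicit.

**Proposition 3.1.** *Let $\alpha>0$ and let the time step be sufficiently small, namely*

$$
h\le\frac1N\min\Big\{(2\kappa)^{-1/2},\ U^{-1},\ (2mU)^{-1/3}\Big\}.\tag{5}
$$

*Then every trainable parameter $\theta$ satisfies*

$$
\Big|\frac{\partial\mathcal E}{\partial\theta}\Big|\le\frac{1-h^L}{1-h}\,T(1+2\gamma T)\,\bar V(\bar Y+F)\,\boldsymbol\Delta.\tag{6}
$$

*Moreover, if $\theta$ belongs to layer $q$, the condition $2\kappa T^2\le1$ alone gives*

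$$
\Big|\frac{\partial\mathcal E}{\partial\theta}\Big|\le m_q\,U\,\varepsilon^{L-q+1}\,\bar V(\bar Y+\varepsilon).\tag{7}
$$

The proof is in Appendix A.2. The threshold (5) is positive for every network and every input, so it restricts only the time step. The bound (7) also holds for $\alpha=0$, where (6) is vacuous.

**On vanishing gradients.** As in [RM], take $L=1$. Drop the layer index and put $X_n=(y_n,z_n)$. The contribution of step $k$ to $\partial\mathcal E_n/\partial w^p$ is

$$
g_{n,k}=\frac{\partial\mathcal E_n}{\partial X_n}\,\frac{\partial X_n}{\partial X_k}\,\frac{\partial^+X_k}{\partial w^p},
$$

where $\partial^+$ holds $X_{k-1}$ fixed. Let $G=T^2\cosh(\sqrt\kappa\,T)$.

**Proposition 3.2.** *For every $h$ and all $1\le k\le n\le N$,*

$$
g_{n,k}=-h\,(s^p)^2\,t_n\,\sigma'(A^p_{k-1})\,y^p_{k-1}\,(y^p_n-\bar y^p_n)+R,\qquad |R|\le Ck^2h^3,\tag{8}
$$

*where $C=T(1+\kappa G)(\bar Y+G)\cosh(\sqrt\kappa\,T)$. The formula holds with $R=0$ if $t_n$ is replaced by $(1+\eta)\,t_{n-k+1}$ for a suitable $|\eta|\le\kappa G$.*

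The proof is in Appendix A.4. For bounded $T$, the remainder is $O(h^2)$ uniformly in $n$ when $k$ is fixed, and even when $k=O(h^{-1/2})$. This is Proposition 3.2 of [RM], with its condition $k\ll n$ quantified. If $2\kappa T^2\le1$, then $|\eta|<2/3$, so the last assertion also gives a lower bound on $|g_{n,k}|$.

**On long time horizons.** Without any smallness assumption, the proof of Proposition 3.1 still gives the following bound (Appendix A.3).

**Proposition 3.3.** *For all $h$, $N$, $L$ and every parameter $\theta$ of layer $q$,*

$$
\Big|\frac{\partial\mathcal E}{\partial\theta}\Big|\le m_q\max\{U,\kappa G\}\,G^{L-q+1}\,\bar V(\bar Y+G).
$$

## 4. Examples

One might hope that (6) holds for any fixed $T$ once $h=T/N$ is small. This stronger reading is false. The examples below show that each restriction in (5) is needed, as is the restriction on $k$ above. They play no part in the proofs.

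In all examples $\alpha=d=1$ and $c^\ell=0$, so every entry of $s^\ell$ is $\frac12$. Every target entry is $1$. In the first three examples the hidden states vanish identically, and we obtain their derivatives by differentiating (2). Let $B$ denote the right-hand side of (6).

**Time horizon.** Take $L=m=1$, $u_n=V=b=0$ and $w=-1-4\lambda^2$ with $\lambda\ge1$. Then $x_n=-\partial y_n/\partial b$ solves $Dx_n=\lambda^2x_{n-1}+\frac14$, so

$$
x_n=\frac1{4\lambda^2}\left(\frac{\cosh((n+\frac12)\mu)}{\cosh(\mu/2)}-1\right),\qquad 2\sinh(\mu/2)=\lambda h .
$$

For fixed $T$ and $N\to\infty$, we get

$$
\frac{\partial\mathcal E}{\partial b}=\frac1N\sum_{n=1}^Nx_n\longrightarrow\frac1{4\lambda^2}\left(\frac{\sinh\lambda T}{\lambda T}-1\right).
$$

On the other hand, $B=O(\lambda^4(1+T)^3)$ uniformly in $N$. Hence (6) fails for all large $N$ in each of these cases:

- $\lambda=1$ and $T$ is large. No threshold independent of $N$ can work, and exponential growth in $T$ does occur.
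- $T>0$ is arbitrary and $\lambda$ is large. Restricting time to $[0,1]$ is not enough.
- $T=7\lambda^{-1}\log\lambda$ and $\lambda$ is large. Since $\kappa=2+4\lambda^2$, the first term of (5) is optimal up to a factor $O(\log\kappa)$.

**Input size.** Take $L=m=1$, $w=-1$, $V=b=0$, $u_n=U$ and $T\le1$. Then $\partial y_n/\partial V=-\frac U4h^2\binom{n+1}2$, and

$$
\frac{\partial\mathcal E}{\partial V}=\frac{Uh^2}{4N}\binom{N+2}3\ge\frac{UT^2}{24}.
$$

Here $B=O(T)$ with an absolute constant. So (6) fails once $UT$ exceeds an absolute constant.

**Width.** Take $L=2$, $u_n=U$, $T\le1$, zero biases, $V^1=0$, and all entries of $w^1,w^2$ equal to $-1$. Let $V^2$ have ones in its first column and zeros elsewhere, so that $\bar V=1$. For $\theta=V^1_{11}$, each component of $\partial y^2_n/\partial\theta$ equals $\frac U{16}h^4\binom{n+3}4$. Therefore

$$
\Big|\frac{\partial\mathcal E}{\partial\theta}\Big|=\frac{mUh^4}{16N}\binom{N+4}5\ge\frac{mUT^4}{1920}.
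$$

Again $B=O(T)$, so (6) fails once $mUT^3$ exceeds an absolute constant.

**Range of $k$.** Take $L=m=1$, $w=V=0$, $b=1$, $T=1$ and $n=N$. Define $\omega\in(0,1)$ by $2\sin(\omega/2)=h/2$. The recurrence (2) is now linear, and

$$
y_j=-2\sigma(1)\frac{\sin\frac{j\omega}2\,\sin\frac{(j+1)\omega}2}{\cos\frac\omega2},\qquad
g_{N,k}=-\frac h4\cdot\frac{h\sin((N-k+1)\omega)}{\sin\omega}\cdot\sigma'(1)\,y_{k-1}(y_N-1).
$$

For $2\le k=o(N)$, the middle factor in $g_{N,k}$ tends to $2\sin\frac12$, which differs from $t_N=1$. Also $|y_{k-1}|\asymp k^2h^2$ and $|y_N-1|\asymp1$. Thus $|R|\asymp k^2h^3$, which is $O(h^2)$ only if $k=O(h^{-1/2})$.

## 5. Discussion

The gradient bound for UnICORNN follows from summing its second-order recurrence twice. The argument needs no energy estimate, no bound on the velocities and no Jacobian products.

It also shows that (6) is a short-time estimate. Its right-hand side is polynomial in $T$, but the first example has exponentially growing gradients for fixed weights and arbitrarily small steps. The permuted MNIST experiment of [RM], for instance, uses $N=784$ and $h=0.19$, far outside both (4) and (5). Explaining the good behavior observed there will require information about the trained weights or the data beyond their norms.

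## References

Arjovsky, M., Shah, A., and Bengio, Y. Unitary evolution recurrent neural networks. *ICML*, 2016.

Hairer, E., Lubich, C., and Wanner, G. Geometric numerical integration illustrated by the Störmer–Verlet method. *Acta Numerica*, 12:399–450, 2003.

Hochreiter, S. and Schmidhuber, J. Long short-term memory. *Neural Computation*, 9:1735–1780, 1997.

Huang, Z., Zuev, K. M., Xia, Y., and Beer, M. Upper generalization bounds for neural oscillators. arXiv:2603.09742, 2026.

Pascanu, R., Mikolov, T., and Bengio, Y. On the difficulty of training recurrent neural networks. *ICML*, 2013.

Ribeiro, A. H., Tiels, K., Aguirre, L. A., and Schön, T. B. Beyond exploding and vanishing gradients: analysing RNN training using attractors and smoothness. *AISTATS*, 2020. arXiv:1906.08482.

Rusch, K., Pearson, J. W., and Zygalakis, K. C. Constructing gradient controllable recurrent neural networks using Hamiltonian dynamics. arXiv:1911.05035, 2019.

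Rusch, T. K. and Mishra, S. Coupled oscillatory recurrent neural network (coRNN): An accurate and (gradient) stable architecture for learning long time dependencies. arXiv:2010.00951, 2020; *ICLR*, 2021.

[RM] Rusch, T. K. and Mishra, S. UnICORNN: A recurrent model for learning very long time dependencies. *ICML*, 2021. arXiv:2103.05487.

Williams, R. J. and Zipser, D. A learning algorithm for continually running fully recurrent neural networks. *Neural Computation*, 1:270–280, 1989.

---

# Supplementary material

## A. Proofs of the bounds

### A.1 A pointwise bound for second differences

**Lemma A.1.** *Let $x_{-1}=x_0=0$ and $f\ge0$, and suppose that*

$$
\|Dx_n\|\le\kappa\|x_{n-1}\|+f\qquad(1\le n\le N).\tag{9}
$$

*If $2\kappa T^2\le1$, then $\|x_n\|\le\varepsilon f$ for all $n\le N$.*

*Proof.* By (3), $M=\max_n\|x_n\|$ satisfies $M\le T^2(\kappa M+f)\le\frac12M+T^2f$. ∎

### A.2 Exploding gradients: proof of Proposition 3.1

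Assume $\kappa\varepsilon=2\kappa T^2\le1$.

*Hidden states.* By (2), each $y^\ell$ with $\ell\ge1$ satisfies (9) with $f=1$. Hence

$$
\|y^\ell_n\|\le\varepsilon\le1,\qquad \alpha\|y^\ell_n\|\le\kappa\varepsilon\le1.\tag{10}
$$

*Derivatives.* Let $\theta$ belong to neuron $p$ of layer $q$, and denote $\partial/\partial\theta$ by a dot. Then $\dot y^\ell=0$ for $\ell<q$, and only component $p$ of $\dot y^q$ can be nonzero. Differentiating (2) gives

$$
D\dot y^\ell_n=-(s^\ell)^2\odot\Big[\sigma'(A^\ell_{n-1})\odot\big(w^\ell\odot\dot y^\ell_{n-1}+V^\ell\dot y^{\ell-1}_n\big)+\alpha\dot y^\ell_{n-1}\Big]-r^\ell_n .
$$

The term $r^\ell_n$ comes from the explicit occurrence of $\theta$, and vanishes except in component $p$ of layer $q$. There it has absolute value at most $U$, by (10):

- For $\theta=w^{q,p}$, $V^q_{pj}$ or $b^{q,p}$, it is $(s^{q,p})^2\sigma'(A^{q,p}_{n-1})$ times $y^{q,p}_{n-1}$, $y^{q-1,j}_n$ or $1$, respectively.
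- For $\theta=c^{q,p}$, it is $2s^{q,p}\hat\sigma'(c^{q,p})\big[\sigma(A^{q,p}_{n-1})+\alpha y^{q,p}_{n-1}\big]$, of size at most $2\cdot\frac14\cdot2=1$.

So $\dot y^q$ satisfies (9) with $f=U$, and for $\ell>q$ the sequence $\dot y^\ell$ satisfies (9) with $f=\|V^\ell\|\max_n\|\dot y^{\ell-1}_n\|$. Applying Lemma A.1 to layers $q,\dots,L$ in turn yields

$$
\|\dot y^L_n\|\le U\varepsilon^{L-q+1}\bar V.
$$

*Loss.* We have

$$
\dot{\mathcal E}=\frac1N\sum_{n=1}^N\langle y^L_n-\bar y_n,\ \dot y^L_n\rangle .
$$

Each inner product has at most $m_q$ nonzero terms, and $\|y^L_n-\bar y_n\|\le\bar Y+\varepsilon$. This proves (7).

Finally, (5) gives

$$
m_qU\varepsilon^{L-q+1}\le\max\{2UT^2,\,4mUT^4\}\le2T\le T\boldsymbol\Delta,
$$

and $\varepsilon\le\min\{1,1/\alpha\}\le\alpha^{-1/2}\le F$. Hence $|\dot{\mathcal E}|\le T\bar V(\bar Y+F)\boldsymbol\Delta$. The two remaining factors in (6) are at least $1$. ∎

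### A.3 Long horizons: proof of Proposition 3.3

We replace Lemma A.1 by a discrete Grönwall inequality.

**Lemma A.2.** *For any $T$, if $x_{-1}=x_0=0$ and (9) holds, then $\|x_n\|\le f\,t_n^2\cosh(\sqrt\kappa\,t_n)\le Gf$.*

*Proof.* By truncating the sequence, it suffices to prove the claim at the last index $N$. From (3) and (9),

$$
\|x_n\|\le T^2f+\kappa h^2\sum_{j=1}^{n-1}(n-j)\|x_j\|.
$$

The numbers $C_j=\cosh(\sqrt\kappa\,t_j)$ satisfy $C_1\ge C_0=1$ and

$$
C_{j+1}-2C_j+C_{j-1}=2\big(\cosh(\sqrt\kappa\,h)-1\big)C_j\ge\kappa h^2C_j .
$$

Summing twice gives $C_n\ge1+\kappa h^2\sum_{j=1}^{n-1}(n-j)C_j$. By induction, $\|x_n\|\le T^2fC_n$ for all $n\le N$. ∎

*Proof of Proposition 3.3.* Follow A.2 with Lemma A.2 in place of Lemma A.1. The states satisfy $\|y^\ell_n\|\le G$. The formulas for $r$ then give

$$
\|r^q_n\|\le\max\{U,\ G,\ \tfrac12(1+\alpha G)\}\le\max\{U,\kappa G\}.
$$

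Each of the layers $q,\dots,L$ contributes a factor $G$ in place of $\varepsilon$, and $\|y^L_n-\bar y_n\|\le\bar Y+G$. The formula for $\dot{\mathcal E}$ gives the claim. ∎

### A.4 Vanishing gradients: proof of Proposition 3.2

By the chain rule, $g_{n,k}$ is the derivative of $\mathcal E_n$ when $w^p$ is varied at step $k$ only. No other neuron is affected, so we omit the index $p$. If $x_j$ is the corresponding derivative of $y_j$, then $g_{n,k}=(y_n-\bar y_n)x_n$.

Identity (2) remains valid when $w$ depends on the step. Differentiating it gives

$$
Dx_j=-s^2\big(w\sigma'(A_{j-1})+\alpha\big)x_{j-1}+\frac ah\mathbf 1_{j=k},\qquad a=-hs^2\sigma'(A_{k-1})\,y_{k-1}.
$$

The sequence $\rho_j=ah\max\{j-k+1,0\}$ satisfies $D\rho_j=\frac ah\mathbf 1_{j=k}$. Hence $e=x-\rho$ obeys

$$
|De_j|\le\kappa|x_{j-1}|\le\kappa|e_{j-1}|+\kappa|\rho_n|\qquad(j\le n).
$$

Lemma A.2, applied up to step $n$, gives $|e_n|\le\kappa G|\rho_n|$. Thus $x_n=a(1+\eta)t_{n-k+1}$ with $|\eta|\le\kappa G$, which is the last assertion of the proposition.

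It follows that

$$
R=a\,(y_n-\bar y_n)\,(\eta\,t_{n-k+1}-t_{k-1}).
$$

Lemma A.2, applied to $y$, gives $|a|\le h|y_{k-1}|\le k^2h^3\cosh(\sqrt\kappa\,T)$ and $|y_n-\bar y_n|\le\bar Y+G$. The last factor has absolute value at most $T(1+\kappa G)$. This proves (8). ∎

### A.5 The time steps allowed by the original argument

Suppose that $N\ge8$, $q=L$, $\|u_n\|\le F$ for all $n$, and (4) holds. We check that A.2 gives (6) under these assumptions too, in place of (5).

Take $j=N-1$ in (4) and keep the binomial terms up to third order. This gives

$$
\frac{N-2}2\,\gamma h+\frac{(N-2)(N-3)}6\,(\gamma h)^2\le1 .
$$

At $\gamma h=2/N$ the left-hand side is at least $17/16$, so $\gamma T<2$. Since $K\ge2$, we have $\gamma^2\ge4K^2\ge8K$, and therefore $2KT^2<1$.

For $q=L$, the only recurrent weight that enters the estimates in A.2 is $w^L$. We may therefore use $K$ in place of $\kappa$, which gives (7) and $\varepsilon\le F$. Finally, $U=\max\{1,F\}$ is at most $\boldsymbol\Delta/2$ and $\varepsilon\le2T$. Hence $U\varepsilon\le T\boldsymbol\Delta$, and (6) follows. ∎
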